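# The Limits of Provably Overwhelming Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a logit margin is needed to prove efficiently that a transformer is "overwhelmed" by a prefix, meaning that its output ignores the free tokens that follow. Let $\rho$ be the fraction of the context that is free and $N$ the size of the instance. Stambler, Nezhadi and Coudron gave a one-layer certificate with error of order $\rho$, and asked for tighter bounds and for an extension to deeper models.

We show that the smallest margin certifiable in time $N^{O(k)}$ is $\Theta(\rho^2/k)$ for one layer with bounded scores and values. For every fixed depth of two or more with bounded weights, it is $\Theta(\rho/\sqrt k)$. The constants do not depend on the width, the vocabulary or the number of heads. The lower bounds assume Gap-ETH and hold for the original architecture, including layer-norm and RoPE. Assuming only $\mathrm{NP}\ne\mathrm{coNP}$, no system of short proofs improves the exponents $2$ and $1$.

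## 1 Introduction

A long prefix can absorb so much of a transformer's attention that the remaining input has no effect on the next token. Stambler, Nezhadi and Coudron [1] turned this observation into an algorithm that proves such insensitivity for a given one-layer model. Their algorithm is sound, but it may be inconclusive. They also remark that Lipschitz estimates extend it to deeper models only with very loose bounds. We ask:

*How much of this looseness could any efficient method remove?*

**Definition 1.1 (Overwhelming [1]).** Fix a model $\mathcal M$, a string $s$ of length $n_{fix}$, a query token $q$ and an integer $n_{free}$. The string $s$ *overwhelms* $\mathcal M$ if the greedy output on $s+t+q$ is the same for all strings $t$ of length $n_{free}$.

Let $\rho=n_{free}/n_{ctx}$. A sound certifier has *slack* $\gamma$ if it succeeds whenever one token wins by at least $\gamma$ for every $t$. The error term in [1] is proportional to the attention that the free tokens can receive, which is of order $\rho$ when scores are bounded. Our main result gives the optimal slack for every polynomial running time.

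**Theorem 1.2 (Formally restated in Theorems 4.1 and 5.1).** *For bounded models, time $N^{O(k)}$ suffices for slack $\rho^2/k$ at depth one and for slack $\rho/\sqrt k$ at any fixed depth. Under Gap-ETH, time $N^{\Omega(k)}$ is necessary for the first at depth one and for the second at depth two.*

Thus a one-layer model with margin $\gamma$ can be certified once $n_{fix}\gtrsim n_{free}/\sqrt\gamma$, whereas an error of order $\rho$ calls for $n_{fix}\gtrsim n_{free}/\gamma$. A second layer removes this saving. In the worst case, polynomial time then improves on slack $\rho$ by only a constant factor.

The obstacle remains even if unlimited time is allowed for finding the proof.

**Theorem 1.3 (Formally restated in Theorems 5.2 and 6.1).** *Unless $\mathrm{NP}=\mathrm{coNP}$, polynomial-size proofs cannot achieve slack $\rho^{2+\varepsilon}$ at depth one or $\rho^{1+\varepsilon}$ at depth two. At depth one, the exponent $2$ is also optimal when $t$ ranges over the permutations of one string.*

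Section 2 describes the model and Section 3 defines slack. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the permutation case. The proofs are in the appendices.

### Related Work

Pasten et al. [2] show that overwhelming strings exist for a broad class of decoders. Sälzer et al. [3] prove hardness and undecidability results for transformer satisfiability.

The closest complexity results are those of Feng and Stiller [4]. They certify one head exactly, and a fixed number of heads at inverse-polynomial margin. They prove coNP-hardness at inverse-polynomial margin for many heads, and also for two layers by a reduction from Max-Cut. These margins are measured against instance size. We determine how the margin depends on prefix length and running time, with matching bounds.

Ataei [5] also solves one head exactly. He obtains certificates whose gap is quadratic in the radius of a continuous perturbation [5, 6]. In our setting each free token can change completely, and the small parameter is the fraction of free tokens.

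Our algorithms use exhaustive sampling [7], Maurey's dimension-free sampling argument (see [8]), and the kernel view of attention [9]. Grouping variables into $k$ blocks is a standard route to $N^{\Omega(k)}$ lower bounds. For free games, Golowich [10] proves a conditional lower bound whose exponent is nearly quadratic in the inverse accuracy, as ours is quadratic at depth two.

## 2 Model

We use the architecture of [1] with $L$ layers. Write $n=n_{free}$ and $T=n_{ctx}=n_{fix}+n+1$. We assume $1\le n\le n_{fix}$, so that $n_{fix}\ge T/3$ and $\rho<1/2$. Let $\Sigma$ be the vocabulary and $I$ the set of free positions. Let $N$ be the bit size of the instance, including the weights and $s$.

**Definition 2.1 (Transformer).** The state $x_i\in\mathbb R^d$ starts as the embedding of token $i$. Each layer, with its own weights, performs
$$x_i\leftarrow x_i+\mathrm{Attn}_i+A_{dec}\,\mathrm{ReLU}\big(A_{enc}\mathrm{LN}(x_i)+b_{enc}\big).$$
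Here $\mathrm{LN}$ is layer-norm and $\mathrm{Attn}_i$ concatenates $H$ heads. Head $h$ takes the softmax average of $V_h\mathrm{LN}(x_j)$ over $j\le i$, with scores
$$\langle R_iQ_h\mathrm{LN}(x_i),\,R_jK_h\mathrm{LN}(x_j)\rangle .$$
The usual scale factor is absorbed into $Q_h$. The RoPE matrix $R_i$ is orthogonal and turns the first coordinate plane of each head by $i$ radians. The logits are the inner products of the final $x_T$ with the unembedding vectors.

Margins scale with the weights, so a normalization is needed. Vector norms are Euclidean.

**Definition 2.2 (Bounded Model).** A model is *$B$-bounded* if:

1. all embedding and unembedding vectors have norm at most $B$;
2. each $\mathrm{LN}$ is $B$-Lipschitz, with outputs of norm at most $B$;
3. each $A_{enc}$, $A_{dec}$ and stacked value matrix $(V_h)_h$ has operator norm at most $B$;
4. each $Q_h$ and $K_h$ has operator norm at most $B$.

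A one-layer model is *weakly $B$-bounded* if it satisfies 1–3 and all its scores lie in $[-B^4,B^4]$.

The weak condition controls the scores and values from which the bound in [1] is computed.

## 3 Worst-Case Margin and Slack

**Definition 3.1 (Worst-Case Margin).** If $y(t)$ is the logit vector on $s+t+q$, set
$$\mathrm{mar}=\max_{o\in\Sigma}\ \min_t\ \min_{o'\ne o}\ \big(y_o(t)-y_{o'}(t)\big).$$

The model is overwhelmed if $\mathrm{mar}>0$, and it is not overwhelmed if $\mathrm{mar}<0$.

**Definition 3.2 (Slack).** A *certifier* returns "Overwhelmed" or "Inconclusive", and returns the former only on overwhelmed instances. It has *slack* $\gamma$ on a class of models if it returns "Overwhelmed" on that class whenever $\mathrm{mar}\ge\gamma$. A *proof system* is a nondeterministic polynomial-time certifier.

Estimating $\mathrm{mar}$ within $\gamma/3$ and comparing the estimate with $\gamma/2$ gives slack $\gamma$. Sections 4 and 5 also cover the variant $|t|\le n$: the algorithms are run once per length, and the reductions are unchanged.

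## 4 Certifying Overwhelming with Small Slack

**Theorem 4.1 (Upper Bounds).** *Fix $B$ and $L$. There is a constant $C$ such that, for every $k\ge1$, one can estimate $\mathrm{mar}$ deterministically in time $N^{O(k)}$ within*

- *(a) $C\rho^2/k$ for weakly $B$-bounded one-layer models;*
- *(b) $C\rho/\sqrt k$ for $B$-bounded $L$-layer models.*

Multiplying $k$ by a constant gives the slacks in Theorem 1.2.

### 4.1 Algorithm for Estimating the Margin

A *fractional string* $\xi$ assigns a distribution on $\Sigma$ to each free position. A *guess* is a constant number of lists, each containing $k$ pairs from $I\times\Sigma$. It represents a sample from the unknown free string.

> **Algorithm 1.** If $k\ge n$, try every free string. Otherwise enumerate all guesses.
>
> *One layer.* Expand each logit difference to first order around the guessed attention sums, and add a convex quadratic bound on the remainder. Minimize over fractional strings and guesses. Use these minima in Definition 3.1.
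>
> *Several layers.* Run the model with attention to the free tokens replaced by attention to the guess. Keep the resulting logit vector if some fractional string nearly reproduces these attention outputs. Evaluate Definition 3.1 over the kept vectors.

### 4.2 Proof Overview of Theorem 4.1

Every string has a guess that reproduces its attention sums within $O(\rho/\sqrt k)$. Conversely, rounding a fractional string changes these sums by $O(\rho/\sqrt n)$. In one layer the MLP sees only the query token, so the logits are smooth in the sums and both errors are squared. Appendix A specifies the convex programs and gives the proof.

## 5 Designed Models and Matching Lower Bounds

Gap-ETH [11, 12] asserts the following for some $\varepsilon>0$. No algorithm running in time $O(2^{\varepsilon v})$ distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates an $\varepsilon$ fraction of the clauses.

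**Theorem 5.1 (Time Lower Bounds).** *Assume Gap-ETH. There are constants $B_0,c>0$ such that the following holds for every sufficiently large $k$ and all fixed lengths $n_{fix}\ge n\ge k$. No certifier running in time $O(N^{ck})$ has*

- *(a) slack $\rho^2/k$ on weakly $B_0$-bounded one-layer models, or*
- *(b) slack $\rho/\sqrt k$ on $B_0$-bounded two-layer models with one head per layer.*

**Theorem 5.2 (No Short Proofs).** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. There is a constant $B_0$ such that, for every $\varepsilon>0$, no proof system has slack $\rho^{2+\varepsilon}$ on $B_0$-bounded one-layer models or slack $\rho^{1+\varepsilon}$ on $B_0$-bounded two-layer models.*

Appending layers with zero weights extends the two-layer bounds to every larger depth.

### 5.1 Proof Overview of Theorems 5.1 and 5.2

Let $G$ have $m$ vertices and maximum degree at most $\Delta$. For a cut $\chi\in\{\pm1\}^m$, let $\mu(\chi)$ be the number of cut edges divided by $2\Delta m$. Put $\mu=\max_\chi\mu(\chi)\le1/4$.

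**Fact 5.3 (Gap Max-Cut).** *There are constants $\Delta$ and $\delta\in(0,1/4]$ for which the following is NP-hard: given $G$ and $\tau\in[0,1/4]$, distinguish $\mu\le\tau-\delta$ ("small cut") from $\mu\ge\tau+\delta$ ("large cut"). Under Gap-ETH, the constants can be chosen so that this also requires time $2^{\Omega(m)}$.*

This follows from the PCP theorem [13] and the linear-size reductions of [14]. For $k\le m$ we may assume $k\mid m$, by adding isolated vertices, rescaling $\tau$ and halving $\delta$.

Split the vertices into $k$ equal blocks. Let $\Gamma$ contain the $k2^{m/k}$ vectors in $\{0,\pm1\}^m$ whose support is exactly one block. These will be tokens, and each cut is the sum of $k$ of them, its *pieces*. For a nonnegative measure $\pi$ on $\Gamma$ and a function $a$ on $\Gamma$, write $a(\pi)=\sum_\sigma\pi(\sigma)a(\sigma)$.

**Lemma 5.4 (Reading a Cut from Averages).** *One can construct lists $\mathcal A,\mathcal B$ of $m^{O(1)}$ functions $\Gamma\to[-1,1]$ with the following properties. Expectations are over uniform $a\in\mathcal A$ and $b\in\mathcal B$, and $x$ is the mass of $\pi$.*

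1. *For every $\pi$, $\ \sqrt{\mathbb E\,a(\pi)^2}\le x\sqrt{\mu/k}+\sqrt{\mathbb E\,b(\pi)^2}$.*
2. *For every $\pi$, $\ \sqrt{\mathbb E\,b(\pi)^2}\le2\,\mathbb E|b(\pi)|$.*
3. *If $\pi$ is uniform on the pieces of $\chi$, then every $b(\pi)=0$, and*
$$\mathbb E\,a(\pi)^2=\mu(\chi)x^2/k,\qquad \mathbb E\,a(\pi)^4\le3x^4/k^2 .$$

So bounded features reveal the cut through averages of size $\rho/\sqrt k$, while $\mathcal B$ detects unequal use of the blocks. One attention layer squares these averages through the softmax denominator, giving a signal of size $\rho^2/k$. A ReLU placed after attention can bend at the scale of the averages, giving $\rho/\sqrt k$.

**Proposition 5.5 (Reduction).** *There are constants $B_0$ and $c_1\in(0,1]$ with the following property. Given $G$, $\tau$, $k\mid m$ and $n_{fix}\ge n\ge k$, one can build in time $\mathrm{poly}(m,T,2^{m/k})$ a model with a token $r$, such that for $s=r^{n_{fix}}$ and $q=r$,*
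$$\text{small cut}\Rightarrow\mathrm{mar}\ge\gamma,\qquad\text{large cut}\Rightarrow\mathrm{mar}<0 .$$
*The model can be chosen to be any of the following:*

- *(a) one-layer and weakly $B_0$-bounded, with $\gamma=c_1\rho^2/k$;*
- *(a′) one-layer and $B_0$-bounded, with $\gamma=\rho^2/m^{O(1)}$;*
- *(b) two-layer and $B_0$-bounded, with one head per layer and $\gamma=c_1\rho/\sqrt k$.*

In (b), a small cut makes the model overwhelmed by *every* prefix, including the empty one. The long prefix is needed only for the proof of overwhelming. Appendix B proves these statements.

## 6 Limits Under Permutation Invariance

The second algorithm of [1] restricts $t$ to the permutations of a given string. We restrict Definition 3.1 in the same way.

**Theorem 6.1 (Permutations).** *In this setting, weakly $B$-bounded one-layer models have a polynomial-time certifier with slack $O(\rho^2)$. Unless $\mathrm{NP}=\mathrm{coNP}$, no proof system has slack $\rho^{2+\varepsilon}$ on $B_0$-bounded one-layer models, for any $\varepsilon>0$.*

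The algorithm solves one assignment problem per pair of output tokens. The lower bound uses RoPE to encode each side of a cut in the order of two tokens. See Appendix C.

## 7 Conclusion and Further Work

The error in the one-layer certificate of [1] can be squared, and in the worst case its exponent cannot be raised further. For deeper ReLU models, first order in $\rho$ is optimal. At every fixed depth we obtain the running-time exponent up to a constant factor.

These are asymptotic worst-case results. The constants in Theorem 4.1 grow quickly with $B$ and $L$, and our hard models are designed, with growing width and vocabulary. Stronger guarantees for trained models must therefore use more than norm bounds. We leave open the dependence on $k$ in the permutation setting, and for one-layer models that are bounded rather than weakly bounded.

## Appendix A: Proofs for Section 4

Here $C$ denotes constants depending only on $B$ and $L$, and $k<n$. The convex programs are over products of simplices. They and the model evaluations are needed only to inverse-polynomial accuracy, which takes polynomial time.

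### A.1 Proof of Theorem 4.1(a)

Fix $o\ne o'$. It suffices to estimate $\min_t f(t)$, where $f=y_o-y_{o'}$. Let $u$ be the difference of the two unembedding vectors, $u_h$ its block for head $h$, and $\omega_h=\|u_h\|$. Discard heads with $\omega_h=0$.

Let $\alpha_h$ be the sum of exponentiated scores from the query to the fixed positions, including itself. Let $\bar v_h$ be the corresponding weighted mean of values. Let $w_{hj}(\sigma)$ be the exponentiated score of token $\sigma$ at position $j\in I$, divided by $\alpha_h$, and let $v_h(\sigma)$ be its value.

All these normalized weights are at most $C/T$, so Jensen's inequality gives $\sum_h\|\bar v_h\|^2\le C$. The residual and MLP terms depend only on $q$. Hence, for a constant $f_0$,
$$f(t)=f_0+\sum_h\frac{\omega_hP_h}{1+Z_h},$$
where
$$Z_h=\sum_{j\in I}w_{hj}(t_j),\qquad P_h=\sum_{j\in I}w_{hj}(t_j)\,\langle u_h/\omega_h,\ v_h(t_j)-\bar v_h\rangle .$$
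A pair $(j,\sigma)$ contributes to $P$ a vector of norm at most $C/T$. It contributes to $Z$ a vector with entries in $[0,C/T]$. Extend $P$ and $Z$ linearly to fractional strings.

**The program.** A guess consists of two lists. Let $\hat P$ be $n/k$ times the total contribution to $P$ of the first list. Define $\hat Z$ likewise from the second. Let $\Lambda$ be the first-order Taylor polynomial of $f$ in $(P,Z)$ at $(\hat P,\hat Z)$. The remainder for $P_h/(1+Z_h)$ is exactly
$$\frac{\hat P_h(Z_h-\hat Z_h)^2}{(1+Z_h)(1+\hat Z_h)^2}-\frac{(P_h-\hat P_h)(Z_h-\hat Z_h)}{(1+Z_h)(1+\hat Z_h)} .$$
With $\beta_h=\omega_h^2+\omega_h|\hat P_h|$, it follows that
$$|f-\Lambda|\le D:=\|P-\hat P\|^2+\sum_h\beta_h(Z_h-\hat Z_h)^2. \tag{1}$$
Cauchy–Schwarz gives $\sum_h\beta_h\le C$. The algorithm computes the minimum $U$ of $\Lambda+D$ over fractional strings and guesses. This requires $(n|\Sigma|)^{2k}$ convex quadratic programs.

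**Sampling.** Let $t$ minimize $f$. Fill both lists with independent pairs $(j,t_j)$, where $j$ is uniform in $I$. The estimates are unbiased, and $\mathbb E\|P-\hat P\|^2$ and each $\mathbb E(Z_h-\hat Z_h)^2$ are at most $C\rho^2/k$. Since $\beta$ is independent of $\hat Z$, some guess has $D(t)\le C\rho^2/k$. By (1),
$$U\le f(t)+2D(t)\le\min f+C\rho^2/k .$$

**Rounding.** Take a guess and a fractional string $\xi$ attaining $U$. Draw the tokens of $t$ independently from $\xi$. This preserves $\Lambda$ in expectation and adds a variance of at most $Cn/T^2=C\rho^2/n$ to $D$. By (1), $\min f\le U+C\rho^2/n\le U+C\rho^2/k$. ∎

### A.2 Attention over Measures

Fix a layer. For a position–state pair $z=(i,x)$, put
$$q_h(z)=R_iQ_h\mathrm{LN}(x),\qquad\kappa_h(z)=R_iK_h\mathrm{LN}(x),\qquad v_h(z)=V_h\mathrm{LN}(x).$$
Call a finitely supported nonnegative measure $\nu$ on such pairs *regular* if its mass lies in $[1/3,1]$. Define
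$$\mathrm{num}_h(\nu,z)=\int e^{\langle q_h(z),\kappa_h\rangle}v_h\,d\nu,\qquad \mathrm{den}_h(\nu,z)=\int e^{\langle q_h(z),\kappa_h\rangle}d\nu,$$
and let $A(\nu,z)=(\mathrm{num}_h/\mathrm{den}_h)_h$. For regular $\nu$, bounded scores and Jensen's inequality give
$$1/C\le\mathrm{den}_h\le C,\qquad\|A_h\|^2\le C\int\|v_h\|^2d\nu,\qquad\|A\|\le C. \tag{2}$$
If primes denote evaluation at another measure and query, then
$$A_h-A_h'=\frac{(\mathrm{num}_h-\mathrm{num}_h')-A_h'(\mathrm{den}_h-\mathrm{den}_h')}{\mathrm{den}_h}. \tag{3}$$

**Lemma A.1 (Uniform Sampling).** *Let $\nu$ be a fixed measure plus $p$ independent terms, each either zero or a point mass of weight $w$. Suppose $\nu$ is always regular, and let $\bar\nu=\mathbb E\nu$. Then*
$$\mathbb E\sup_z\|A(\nu,z)-A(\bar\nu,z)\|\le Cw\sqrt p .$$

*Proof.* The Hilbert-space map $\Phi(\kappa)=\bigoplus_{j\ge0}\kappa^{\otimes j}/\sqrt{j!}$ satisfies $\langle\Phi(\kappa),\Phi(\kappa')\rangle=e^{\langle\kappa,\kappa'\rangle}$. Its norm on all queries and keys is at most $C$.

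Put $\theta_h=\int\|v_h\|^2d\bar\nu$, so that $\sum_h\theta_h\le C$. Define
$$\Psi=\big(\Phi(\kappa_h)\otimes v_h,\ \sqrt{\theta_h}\,\Phi(\kappa_h)\big)_h .$$
Then $\|\Psi\|\le C$ everywhere. By (2), (3) and Cauchy–Schwarz, for every $z$,
$$\|A(\nu,z)-A(\bar\nu,z)\|\le C\Big\|\int\Psi\,d(\nu-\bar\nu)\Big\| .$$
The integral is a sum of $p$ independent centered vectors of norm at most $Cw$. Its expected squared norm is at most $Cpw^2$. ∎

### A.3 Proof of Theorem 4.1(b)

By causality, the prefix states do not depend on $t$, and we compute them directly. Let $\nu_0^\ell$ put mass $1/T$ on each prefix position paired with its input state at layer $\ell$. Below, $(i,\sigma)$ ranges over $I\times\Sigma$ together with $(T,q)$, and $t_T=q$. We write $[z]$ for the unit mass at $z$.

**The surrogate.** A guess has one list per layer. Let $\hat x^0_{i\sigma}$ be the embedding of $\sigma$. At layer $\ell$, put $z^\ell_{i\sigma}=(i,\hat x^{\ell-1}_{i\sigma})$ and
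$$\hat\nu_i^\ell=\nu_0^\ell+\frac\rho k\sum_{(j,\sigma')\in\text{list }\ell,\ j<i}[z^\ell_{j\sigma'}],\qquad \hat A^\ell_{i\sigma}=A(\hat\nu^\ell_i,z^\ell_{i\sigma}).$$
Obtain $\hat x^\ell_{i\sigma}$ from $\hat x^{\ell-1}_{i\sigma}$ by the layer update, using $\hat A^\ell_{i\sigma}$ as the attention output. Let $\hat y$ be the logits of $\hat x^L_{Tq}$.

**The program.** For a fractional string $\xi$, put
$$\nu_i^\ell(\xi)=\nu_0^\ell+\frac1T\sum_{j\in I,\ j<i}\ \sum_{\sigma'}\xi_j(\sigma')\,[z^\ell_{j\sigma'}].$$
Both $\hat\nu_i^\ell$ and $\nu_i^\ell(\xi)$ are regular. Define
$$W^\ell_{i\sigma}(\xi)=\big(\mathrm{num}_h-(\hat A^\ell_{i\sigma})_h\,\mathrm{den}_h\big)_h,$$
evaluated at $(\nu_i^\ell(\xi),z^\ell_{i\sigma})$. This vector is affine in $\xi$. By (2), its norm is within a factor $C$ of $\|A(\nu_i^\ell(\xi),z^\ell_{i\sigma})-\hat A^\ell_{i\sigma}\|$.

Write $\mathrm{av}_i\,g_i=g_T+\frac1n\sum_{i\in I}g_i$, and define the convex function
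$$\mathrm{Def}(\xi)=\sum_{\ell=1}^L\mathrm{av}_i\max_\sigma\|W^\ell_{i\sigma}(\xi)\| .$$

**Stability.** We claim that for every guess and every string $t$,
$$\|y(t)-\hat y\|_\infty\le C\big(\mathrm{Def}(t)+1/T\big). \tag{4}$$
Let $e_i^\ell$ be the distance from the true state after layer $\ell$ to $\hat x^\ell_{it_i}$. The integrand of the concatenated numerator is bounded and $C$-Lipschitz in the query and key states. So is the integrand of each denominator. Removing a position's attention to itself removes mass $1/T$. Thus (2) and (3), with the Lipschitz bounds on layer-norm and the MLP, give
$$e_i^\ell\le C\Big(e_i^{\ell-1}+\frac1T\sum_{j\in I}e_j^{\ell-1}+\frac1T+\|W^\ell_{it_i}(t)\|\Big).$$
Apply $\mathrm{av}_i$ and induct from $e_i^0=0$ to obtain (4).

**Sampling.** Fix $t$ and fill all lists with independent pairs $(j,t_j)$, where $j$ is uniform in $I$. Conditional on the lists before layer $\ell$, the pairs $z^\ell_{i\sigma}$ are fixed and $\mathbb E\hat\nu_i^\ell=\nu_i^\ell(t)$. Apply Lemma A.1 with $p=k$ and $w=\rho/k$. It shows that some guess has $\mathrm{Def}(t)\le C_1\rho/\sqrt k$, where $C_1$ depends only on $B$ and $L$.

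**Rounding.** Fix a guess and $\xi$, and draw the tokens of $t$ independently from $\xi$. Lemma A.1 with $p=n$ and $w=1/T$ gives
$$\mathbb E\,\mathrm{Def}(t)\le C\,\mathrm{Def}(\xi)+C\rho/\sqrt n .$$

The algorithm approximately minimizes $\mathrm{Def}$ for each of the $(n|\Sigma|)^{kL}$ guesses. It keeps every guess with minimum at most $C_1\rho/\sqrt k$, and none with minimum above twice that.

Note that $1/T=\rho/n\le\rho/\sqrt k$. By sampling and (4), every $y(t)$ is within $C\rho/\sqrt k$ of a kept $\hat y$. By rounding and (4), every kept $\hat y$ is that close to some $y(t)$. The two sets of vectors therefore have worst-case margins within $C\rho/\sqrt k$ of each other. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.4

Let $\ell=m/k$. Let $i(u)$ and $i(\sigma)$ denote the block of a vertex or token. At most $\Delta\ell$ edges touch any block. We can therefore colour the edges greedily with $2\Delta\ell$ colours so that edges touching a common block have different colours. Orient each edge arbitrarily.

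Let $\mathcal G\subseteq\{\pm1\}^k$ be an explicit four-wise independent family of unbiased signs, of size $k^{O(1)}$ [15]. For real $c_i$, the variable $X=\sum_i g_ic_i$ satisfies
$$\mathbb EX^2=\sum_i c_i^2,\qquad\mathbb EX^4\le3(\mathbb EX^2)^2. \tag{5}$$
For each colour $c$ and each $g\in\mathcal G$, with coordinate mean $\bar g$, define
$$a_{c,g}(\sigma)=\frac12\sum_{(u,v)\text{ of colour }c}g_{i(u)}(\sigma_u-\sigma_v),\qquad b_g(\sigma)=\frac{g_{i(\sigma)}-\bar g}2 .$$
At most one term of the sum is nonzero, so both functions take values in $[-1,1]$.

Let $Y=\sum_\sigma\pi(\sigma)\sigma$, and let $w_i$ be the mass of block $i$. Edges of one colour use distinct signs, and $b_g(\pi)=\frac12\sum_ig_i(w_i-x/k)$. Hence (5) gives
$$\mathbb E\,a(\pi)^2=|Y|_G^2:=\frac1{8\Delta\ell}\sum_{(u,v)}(Y_u-Y_v)^2,\qquad \mathbb E\,b(\pi)^2=\frac14\sum_i(w_i-x/k)^2 .$$

*Property 1.* Write $Y_u=w_{i(u)}\psi_u$ with $\psi\in[-1,1]^m$, and split $Y=(x/k)\psi+Y'$. The seminorm $|\cdot|_G$ is maximized over the cube at a cut, so $|(x/k)\psi|_G^2\le\mu x^2/k$. Also
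$$|Y'|_G^2\le\frac{2\Delta}{8\Delta\ell}\sum_uY_u'^2\le\mathbb E\,b(\pi)^2 .$$
Now apply the triangle inequality.

*Property 2.* Hölder's inequality gives $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$. By (5), $\mathbb EX^2\le3(\mathbb E|X|)^2$.

*Property 3.* Here $w_i=x/k$ and $Y=(x/k)\chi$, which gives the two equalities. A colour has at most $k$ edges, so the second moment for each colour is at most $x^2/k$. Then (5) bounds the fourth moment. ∎

### B.2 Embeddings and Heads

Take layer-norm with gain $d^{-1/2}$, stabilizing constant $1/d$ and no bias. It centers its input and then applies $z\mapsto z/\sqrt{1+\|z\|^2}$. It is $1$-Lipschitz, with outputs of norm at most $1$.

Given features $f(\sigma)$ of norm at most $2$, use the embedding
$$E(\sigma)=\Big(f,\ \sqrt{4-\|f\|^2},\ -f,\ -\sqrt{4-\|f\|^2},\ 0,\dots,0\Big). \tag{6}$$
It has mean zero and squared norm $8$, so $\mathrm{LN}(E(\sigma))=E(\sigma)/3$.

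An *abstract head* consists of keys $\kappa(\sigma)\in\mathbb C$ with $|\kappa(\sigma)|\le1$ and values $v(\sigma)\in[0,1]$. A token at distance $p$ from the last position gets score $\mathrm{Re}(\kappa(\sigma)e^{-\mathrm ip})$. The output is the softmax average of the values.

**Lemma B.1 (Realization).** *Take $H$ abstract heads with outputs $O_h$, and coefficients with $\sum_{h=0}^H|c_h|\le C_0$, where $C_0\ge1$. There is a weakly $O(C_0)$-bounded one-layer model that, on inputs ending in $r$, has $y_r=c_0+\sum_{h\ge1}c_hO_h$ and all other logits zero. It is $O(C_0)$-bounded if $\sum_h|\kappa_h(\sigma)|^2\le2$ for every $\sigma$.*

*Proof.* Put $R^2=\max(1,\max_\sigma\sum_h|\kappa_h(\sigma)|^2)$. Use (6) with $d=10H$ and
$$f(\sigma)=\Big(1,\ \big(\sqrt{|c_h|/C_0}\,v_h(\sigma)\big)_h,\ \big(\kappa_h(\sigma)/R\big)_h\Big).$$
Let $Q_h$ copy the constant feature to the first axis of the head. Let $K_h$ recover $\kappa_h$ in the first plane. Let $V_h$ copy the $h$-th value feature to the head's first output coordinate. Allowing for the factor $1/3$, the norms of $Q_h$, $K_h$ and $(V_h)_h$ are $3$, $3R$ and $3$. Set the MLP to zero.

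Give the unembedding of $r$ weight $\mathrm{sign}(c_h)\sqrt{C_0|c_h|}$ on the output coordinate of head $h$. The residual $E(r)$ adds a constant of size $O(C_0)$. Order the embedding coordinates so that no head writes to the constant feature. An unembedding weight on that feature then adjusts the constant to $c_0$. ∎

### B.3 Proof of Proposition 5.5

In each construction $y_r=2\gamma-F$ and all other logits are zero. We show that:

- with a small cut, $F\le0$ for every free string;
- with a large cut, $F\le0$ for $t=r^n$, and $F\ge4\gamma$ for another string.

We then round the weights to polynomially many bits, moving each logit by less than $\gamma/2$. This gives the stated margins.

For an input over $\Gamma\cup\{r\}$, let $\pi(\sigma)$ be the fraction of all positions holding $\sigma\in\Gamma$, and let $x$ be the mass of $\pi$. The *witness* is the free string containing $\lfloor n/k\rfloor$ copies of each piece of a maximum cut, padded with $r$. It has $\rho/2\le x\le1/2$.

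**One layer, ignoring positions.** Fix $0<\eta\le\delta$. For $a:\Gamma\to[-1,1]$, consider a head that gives $\sigma\in\Gamma$ score $\log(1+\eta a(\sigma))$ and value $0$. It gives $r$ score $0$ and value $1$. Its scores have magnitude at most $2\eta$, and its output is
$$O_a=\frac{1-x}{1+\eta a(\pi)} .$$
Put $\lambda=(1-x)\eta^2$ and
$$S(a)=\frac{O_a+O_{-a}}2-O_0=\frac{\lambda\,a(\pi)^2}{1-\eta^2a(\pi)^2}.$$
Thus $\lambda a(\pi)^2\le S(a)\le\lambda a(\pi)^2/(1-\eta^2)$. With $\mathbf 1$ the constant function, define
$$F_1=(1-\eta^2)\,\mathbb E\,S(a)-(1+1/\delta)\,\mathbb E\,S(b)-\frac\tau kS(\mathbf 1).$$
This is a combination of $H=m^{O(1)}$ heads. Its coefficients sum to zero, and their absolute values sum to at most $C_2=5+2/\delta$.

With a small cut, property 1 gives
$$\mathbb E\,a(\pi)^2\le(1+\delta)\mu x^2/k+(1+1/\delta)\,\mathbb E\,b(\pi)^2 .$$
Since $(1+\delta)\mu\le\tau$, we have $F_1\le0$ on every input.

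With a large cut, property 3 gives, on the witness,
$$F_1\ge\frac{\lambda x^2}k\Big((1-\eta^2)\mu-\frac\tau{1-\eta^2}\Big)\ge\frac{\lambda x^2}k\Big(\delta-\frac{3\eta^2}4\Big)\ge\frac{\delta\eta^2\rho^2}{16k}. \tag{7}$$
On $t=r^n$ we have $F_1=0$.

**One layer, with RoPE.** Use the vocabulary consisting of $r$ and all pairs $(\sigma,p)\in(\Gamma\cup\{r\})\times[n]$. If head $h$ above gave $\sigma$ the score $s_h(\sigma)$, give $(\sigma,p)$ the key $s_h(\sigma)e^{\mathrm ip}$ and the value of $\sigma$.

Add an *alignment head* in which $(\sigma,p)$ has key $e^{\mathrm ip}$ and value $0$. The bare token $r$ has key $0$ and value $1$ in every head.

If position $j$ holds $(\sigma,p)$ at distance $p'$ from the query, put $u_j=\cos(p-p')$. Let $M=\sum_j(1-u_j)$, summed over positions holding pairs, and let $n_0=n_{fix}+1$.

In each original head, the score at $j$ is multiplied by $u_j$. This changes the denominator by at most $eM$, and the output by at most $eM/n_0$. So the resulting combination $F_1'$ satisfies
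$$|F_1'-F_1|\le eC_2M/n_0,$$
where $F_1$ is evaluated with the labels $p$ erased.

On $[-1,1]$ we have $e^u\le e-(1-u)$. Put $O^*=n_0/(n_0+en)$. Since $n\le n_0$ and $(1+e)^2<14$, the alignment head outputs
$$O\ge\frac{n_0}{n_0+en-M}\ge O^*+\frac M{14n_0}.$$
Therefore $F=F_1'-14eC_2(O-O^*)$ satisfies $F\le F_1$. Equality holds when all $n$ free tokens are labelled with their true distances, so the labelled witness satisfies (7).

Apply Lemma B.1. Taking $\eta=\delta$ proves (a). Taking $\eta=\min(\delta,1/(2\sqrt H))$ makes the squared key magnitudes sum to at most $2$, which proves (a′).

**Two layers.** Let $J=\lceil10/\delta\rceil$ and
$$\varphi(z)=\frac2J\sum_{i=1}^{J^2}(|z|-i/J)_+ .$$
This function is $2J$-Lipschitz. Compare it with $z^2=2\int_0^\infty(|z|-w)_+\,dw$. The integrand is nonincreasing in $w$, so
$$z^2\ge\varphi(z)\ge(|z|-1/J)_+^2-(|z|-J)_+^2\ge z^2-\frac{2|z|+z^4}J. \tag{8}$$
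Put $\zeta=x/\sqrt k$ and
$$F_2=\mathbb E\,\zeta\varphi\big(a(\pi)/\zeta\big)-4J\,\mathbb E|b(\pi)|-\tau\zeta,$$
with $F_2=0$ when $x=0$.

By properties 1 and 2, we can split the random variable $a(\pi)$ into two multiples of itself, $a'+a''$, with
$$\|a'\|_{L^2}\le\zeta\sqrt\mu,\qquad\|a''\|_{L^2}\le2\,\mathbb E|b(\pi)| .$$
The Lipschitz bound and (8) then give $F_2\le(\mu-\tau)\zeta$. With a small cut, this is at most zero on every input.

With a large cut, property 3 and (8) give, on the witness,
$$F_2\ge(\mu-5/J-\tau)\zeta\ge\frac{\delta\rho}{4\sqrt k}.$$

To implement $F_2$, use (6) with one spare coordinate, $f(r)=0$, and
$$f(\sigma)=\Big(1,\ \big(a(\sigma)/\sqrt{|\mathcal A|}\big)_a,\ \big(b(\sigma)/\sqrt{|\mathcal B|}\big)_b\Big)\quad\text{for }\sigma\in\Gamma .$$
The first layer has $Q=K=0$, value matrix three times the identity, and zero MLP. Its attention is uniform, so RoPE has no effect. The last state becomes $E(r)$ plus the average embedding, and its feature block is $\sum_\sigma\pi(\sigma)f(\sigma)$. This state has mean zero and squared norm at most $32$. The next layer-norm therefore multiplies it by some $\vartheta\in[1/6,1]$.

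The second layer has zero attention. Its MLP has the following neurons, for both signs, all $a,b$, and $1\le i\le J^2$:

| Input to the ReLU | Output weight |
|---|---|
| $\vartheta(\pm a(\pi)-i\zeta/J)/\sqrt{\lvert\mathcal A\rvert}$ | $-2/(J\sqrt{\lvert\mathcal A\rvert})$ |
| $\pm\vartheta\, b(\pi)/\sqrt{\lvert\mathcal B\rvert}$ | $4J/\sqrt{\lvert\mathcal B\rvert}$ |
| $\vartheta\zeta$ | $\tau$ |
| $1$ (from the bias) | $2\gamma$ |

It writes $2\gamma-\vartheta F_2$ to the spare coordinate, which the unembedding of $r$ reads.

The decoder is a single row of norm $O(J)$. The encoder column for $x$ has norm $O(J^2)$. Its other columns have disjoint supports and norms $O(J)$. So the model is $O(J^2)$-bounded, and $F=\vartheta F_2$ proves (b). The small-cut argument applies to every $\pi$, and hence to every prefix. ∎

### B.4 Proofs of Theorems 5.1 and 5.2

For Theorem 5.1, apply Proposition 5.5(a) or (b) with $k'=\lfloor c_1^2k\rfloor$ blocks. Then $\gamma$ is at least the assumed slack, so the certifier decides Gap Max-Cut. The lengths are fixed, so the construction time and the size $N$ are both at most $2^{O(m/k)}m^{O(1)}$. The total time is
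$$2^{O(c+1/k)\,m}\,m^{O(1)} .$$
This contradicts Fact 5.3 when $c$ is small and $k$ is large.

For Theorem 5.2, apply (a′) or (b) with $k=n=m$. Then $\gamma\ge\rho^2/m^{O(1)}$ or $\gamma\ge\rho/m^{O(1)}$, respectively. Choosing $n_{fix}=m^{O(1/\varepsilon)}$ large enough (we may assume $\varepsilon\le1$) makes $\gamma$ at least the assumed slack. The reduction takes polynomial time. A proof system would therefore certify all small-cut instances and no large-cut instance, giving $\mathrm{coNP}\subseteq\mathrm{NP}$. ∎

## Appendix C: Proof of Theorem 6.1

**Upper bound.** Take $\hat P=\hat Z=0$ in (1). Then $|f-\Lambda|\le C\rho^2$ on every string. Apart from a constant, $\Lambda$ is a sum of terms that each depend on one position and its token. Its minimum over permutations is a minimum-weight assignment.

**Lower bound.** Take $k=m$, so that $\Gamma$ contains two opposite tokens per vertex. The free string is a permutation of $\Gamma$, so $n=2m$. As before, $s=r^{n_{fix}}$ and $q=r$.

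Mahler [16] proved that the number $\pi$ satisfies $|\pi-a/b|>b^{-42}$ for all integers $a,b\ge2$. Together with the identity $\cos p-\cos p'=-2\sin\frac{p+p'}2\sin\frac{p-p'}2$, this gives some $g=m^{-O(1)}$ such that
$$|\cos p-\cos p'|\ge g,\qquad|\sin(p-p')|\ge g$$
for all distinct $p,p'\in[n]$.

Order the distances so that $\cos p_1>\dots>\cos p_n$. Call a permutation *sorted* if the tokens of each vertex $u$ occupy distances $p_{2u-1}$ and $p_{2u}$.

Add a *sorting head* that gives both tokens of $u$ key $1$ and value $u/m$. It gives $r$ key and value $0$. Its denominator is independent of the permutation and is at most $eT$.

All sorted permutations give this head the same output $O^*$. Every other permutation contains an inversion, and exchanging that pair lowers the output $O$ by at least $g/(e^2mT)$. Hence $O^*$ is the minimum, and every unsorted permutation has
$$O-O^*\ge\frac g{e^2mT}.$$

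Now take the heads of $F_1$, with the same values and with key $0$ for $r$. For a token $\sigma$ of vertex $u$, choose $\kappa_h(\sigma)$ to give score $s_h(\sigma)$ at distance $p_{2u-1}$ and score $s_h(-\sigma)$ at distance $p_{2u}$. These two real linear equations have a solution with $|\kappa_h(\sigma)|\le4\eta/g$. Call the resulting combination $F_1'$.

In a sorted permutation, both tokens of $u$ act as the token placed at $p_{2u-1}$. Thus $F_1'$ equals $F_1$ for the uniform measure of mass $\rho$ on the pieces of a cut. Every cut arises in this way.

Suppose $4\eta\le g$. In any permutation, each of these heads then outputs $1-\rho+O(\eta\rho/g)$. Since the coefficients sum to zero,
$$|F_1'|=O\big(\eta m/(gT)\big).$$
Choose $\eta=m^{-O(1)}$, independently of $T$, small enough that this is at most $g/(e^2mT)$ and that the squared key magnitudes sum to at most $2$.

Set $F=F_1'-(O-O^*)$. It is nonpositive on unsorted permutations and equals $F_1$ on sorted ones. With a small cut, $F\le0$ everywhere. With a large cut, the trivial cut gives $F\le0$ by property 3, while a maximum cut gives $F\ge\rho^2/m^{O(1)}$ by (7).

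Realize the heads by Lemma B.1, round the weights as in B.3, and choose $n_{fix}$ as in B.4. ∎
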